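\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\def\L{\mathcal{L}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\htheta{\hat{\theta}}
\def\eps{\varepsilon}

\title{A Sharp Noise Threshold for the Versatile Influence Function\\ with Smooth Non-Convex Losses in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Versatile Influence Function} (VIF) predicts the effect of deleting a training object, even when the loss is not a sum over objects. It came without a general guarantee, and its derivation assumes convexity. We show that it can be wrong by a factor of order $n$ on $n$ independent samples, and we determine how much randomness in training repairs it. Fix the parameter dimension and an integer $r\ge3$. Consider any loss on a ball, convex or not and built from arbitrary data, whose first $r$ derivatives are $O(n)$ and whose gradient and Hessian change by $O(1)$ under a deletion. Add the same Gaussian linear term, of standard deviation $\sigma$, in training and retraining. For interior global minimizers, the relative error of VIF tends to zero in probability, uniformly over these losses and simultaneously for all objects, if and only if $\sigma\gg n^{1/(r-1)}$ (for $\sigma\le n$). Above this threshold we find the exact worst-case order of the error. Below it, every method that inspects the losses only in arbitrarily small neighborhoods of the trained model fails on some convex loss. For bounded analytic losses, polylogarithmic noise suffices, also at all local minimizers away from the boundary under gradient-flow retraining. For $r=4$ and global minimizers away from the boundary, noise $\sigma\gg\sqrt d\,n^{1/3}$ suffices in every dimension $d$.
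\end{abstract}

\section{Introduction}

\emph{Data attribution} asks how a trained model would change if part of its training data were removed. Influence functions answer with one linear solve in place of retraining \citep{koh}. \citet{deng} extended them to \emph{non-decomposable losses}, such as Cox's partial likelihood, contrastive losses and listwise ranking losses. Their Versatile Influence Function (VIF) needs only the loss with and without the object in question.

Two questions remain open in that work. The first is whether VIF has a guarantee as general as its definition. Its authors compare it with the statistical influence function for M-estimators and linear Cox regression, and they note that no universal guarantee is available. The second is what happens without convexity, when the minimizer need not be unique and the Hessian need not be invertible. These are real obstacles. We give a fixed analytic loss on independent data for which the statistical influence function is exact while VIF is too large by a factor of order $n$ (Proposition~\ref{prop:iid}).

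We answer both questions for smooth losses after one change to training: a random linear term $-\xi^\top\theta$, with $\xi\sim N(0,\sigma^2I_d)$, is added to the loss and kept during retraining. The formula for VIF is unchanged. The issue is how small $\sigma$ can be. On the scale where the loss has size $n$ and one object contributes $O(1)$, the usual perturbation argument needs $\sigma\gg\sqrt n$. That exceeds the sampling fluctuation of the gradient, so it would change the statistical behavior of the model.

Our main result is that, in fixed dimension and for interior global minimizers of losses with $r\ge3$ derivatives of size $O(n)$, the threshold is $\sigma_*=n^{1/(r-1)}$. For $\sigma_*\le\sigma\le cn$, the worst-case relative error of VIF against exact retraining has order
\[
(\sigma_*/\sigma)^{(r-1)/(r-2)}
\]
once this quantity is small (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The upper bound assumes no convexity, no condition on the Hessian spectrum, no model for the data, and no particular form of interaction between objects. The exponent does not depend on the dimension. Below the threshold every local method fails, including a Newton step and expansions of any order. So VIF has the best possible threshold among local methods, and neither non-convexity nor non-decomposability raises it.

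We then treat two special cases. For analytic losses the noise can be polylogarithmic in $n$, and the guarantee extends to every local minimizer away from the boundary (Theorem~\ref{thm:analytic}). For $r=4$ the dependence on dimension is polynomial (Theorem~\ref{thm:dim}), whereas for large $r$ it cannot be (Proposition~\ref{prop:exp}). Finally, we verify the hypotheses for the three families of losses studied by \citet{deng}, with scores computed by an analytic network of fixed size.

\section{Related Work}

\paragraph{Accuracy of Data Attribution.} General error bounds for influence functions and Newton steps assume a lower bound on curvature and control of the variation of the Hessian \citep{giordano,wilson}. \citet{rubinstein} need these conditions only near the Newton step, and obtain matching rates for logistic regression with Gaussian features. Recent high-dimensional analyses concern M-estimators \citep{cui,lin}. For linear Cox regression, \citet{deng} bound the distance from VIF to the influence function of \citet{reid}, assuming independent data and a non-singular information matrix. We assume no curvature condition and derive the regularity that is needed from the noise.

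\paragraph{Non-Convex Models.} Influence functions can be unreliable for neural networks \citep{fragile}, where they may track a proximal objective more closely than they track retraining \citep{bae}. \citet{mlodozeniec} show that the infinitesimal response of stochastic gradient descent converges to the influence function, up to a null-space component. They assume, among other conditions, that the nonzero Hessian eigenvalues are bounded away from zero. \citet{mei} derive non-degeneracy of the empirical risk from that of the population risk. Our results concern finite deletions and allow arbitrary degeneracy of the original loss.

\paragraph{Random Linear Perturbations.} Adding a random linear term is objective perturbation \citep{chaudhuri}. \citet{guo} use it in convex unlearning to mask the error of a Newton update; here it makes the error small. \citet{dil} prove that critical points of a generically tilted semialgebraic function are stable and depend analytically on the tilt. Our method of passing from smooth functions to Taylor polynomials is that of the quantitative Sard theorem \citep{yomdin,yomdincomte}, and polylogarithmic losses for analytic maps go back to \citet{donaldson}. Lemma~\ref{lem:growth} is a Gaussian form of the sliding-paraboloid argument \citep{caffarelli}. To these ideas we add a \emph{relative} linearization bound that is independent of the condition number, and a count of Taylor patches that removes the dimension from the exponent.

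\section{A General Guarantee for the Versatile Influence Function}

\subsection{Preliminaries: VIF for Non-Decomposable Loss}

Following \citet{deng}, a non-decomposable loss is any function $\L(\theta,b)$ of the parameters $\theta\in\R^d$ and a vector $b\in\{0,1\}^n$ recording which objects are present. The full dataset is $b=\one$, and $\one_{-i}$ omits object $i$. We take $n\ge3$ and train over the closed unit ball $K$; any other fixed radius can be rescaled to one. Write
\[
F(\theta)=\L(\theta,\one),\qquad \Delta_b(\theta)=\L(\theta,\one)-\L(\theta,b).
\]
We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a multilinear form.

\begin{definition}[Smoothness and Sensitivity]
The loss is \emph{$r$-smooth} if $F$ is $C^r$ near $K$ and $\|\nabla^jF\|\le n$ on $K$ for $1\le j\le r$. For $m\ge1$, a deletion $b$ has \emph{sensitivity at most $m$} if $\Delta_b$ is $C^2$ near $K$, with $|\nabla\Delta_b|\le m$ and $\|\nabla^2\Delta_b\|\le m$ on $K$.
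\end{definition}

A derivative bound of $Cn$ is reduced to $n$ by dividing the loss by $C$. A deletion may remove one object or a group.

Given trained parameters $\htheta$ and retrained parameters $\htheta_b$, the true and predicted effects are
\begin{equation}\label{eq:vif}
\delta_b=\htheta_b-\htheta,\qquad v_b=[\nabla^2F(\htheta)]^{-1}\nabla\Delta_b(\htheta).
\end{equation}
In the normalization of \citet{deng}, $v_{\one_{-i}}=-\operatorname{VIF}(\htheta;i)/n$. Since $\delta_b$ is itself small, we measure relative error.

\begin{definition}[Accuracy]
VIF is \emph{$\eps$-accurate} if $\nabla^2F(\htheta)$ is positive definite and $|v_b-\delta_b|\le\eps|\delta_b|$ for every deletion $b$ of sensitivity at most $m$.
\end{definition}

For a $C^2$ target function $f$, accuracy implies that $\nabla f(\htheta)^\top v_b$ predicts $f(\htheta_b)-f(\htheta)$ to within $\eps|\nabla f(\htheta)||\delta_b|+O(|\delta_b|^2)$.

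\paragraph{Failure without Added Noise.} Smoothness and low sensitivity do not suffice, even together with strict convexity and independent data.

\begin{proposition}[Random Data Do Not Suffice]\label{prop:iid}
Let $(x_j,y_j)$ be independent and uniform on $[-\frac12,\frac12]^2$, and let $\bar x_b,\bar y_b$ be the means over the objects present. For
\[
\L(\theta,b)=n\left[(\theta-\bar x_b)^4+\bar y_b^{\,6}(\theta-\bar x_b)^2\right]
\]
and $b=\one_{-i}$ with $i$ fixed, the statistical influence function equals $-(n-1)\delta_b$ exactly. In contrast, $v_b/(n\delta_b)$ converges in distribution to a positive random variable.
\end{proposition}

All proofs are in Appendix~\ref{app}.

\subsection{Tilted Training}

\begin{definition}[Tilted Training]\label{def:tilt}
For a given loss, draw one vector $\xi\sim N(0,\sigma^2I_d)$ and set
\[
\htheta_b=\arg\min_{\theta\in K}\{\L(\theta,b)-\xi^\top\theta\},\qquad \htheta=\htheta_{\one}.
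\]
\end{definition}

From now on the data are fixed and probabilities refer to $\xi$. The minimum value is concave in $\xi$, hence differentiable almost everywhere, so the minimizers are almost surely unique. The tilt cancels from both the Hessian and the loss difference in \eqref{eq:vif}.

\begin{remark}[Cost of the Tilt]
The training loss increases by $F(\htheta)-\min_KF\le2|\xi|$. If the loss contains weight decay $\frac\lambda2|\theta|^2$, tilting moves its center from $0$ to $\xi/\lambda$. VIF is a formula for unconstrained stationary points, so our guarantees set aside boundary minimizers. There are none when $\min_{\partial K}F>\min_KF+2|\xi|$.
\end{remark}

The tilt supplies curvature of order $\sigma$.

\begin{lemma}[Quadratic Growth]\label{lem:growth}
Let $F$ be continuous and $0<\mu\le\sigma$. With probability at least $1-2\sqrt d\,\mu/\sigma$,
\begin{equation}\label{eq:growth}
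F(\theta)-F(\htheta)-\xi^\top(\theta-\htheta)\ge\tfrac\mu2|\theta-\htheta|^2\quad\text{for all }\theta\in K.
\end{equation}
On this event $|\delta_b|\le2m/\mu$ for every deletion of sensitivity at most $m$.
\end{lemma}

A deletion therefore moves the model by $O(m/\sigma)$. Over that distance the Hessian can change by $nm/\sigma$. The usual argument requires this change to be smaller than the curvature $\sigma$, that is, $\sigma\gg\sqrt{nm}$. We next show that this requirement is sharp only for $r=3$.

\subsection{The Sharp Noise Threshold}

For an integer $r\ge3$, define
\[
\sigma_*=m\left(\frac nm\right)^{\frac1{r-1}},\qquad
\eps_r=\left(\frac{\sigma_*}{\sigma}\right)^{\frac{r-1}{r-2}}=\frac m\sigma\left(\frac n\sigma\right)^{\frac1{r-2}}.
\]

\begin{theorem}[Guarantee for Every Smooth Loss]\label{thm:upper}
For each $d\ge1$ and $r\ge3$ there is a constant $C=C(d,r)$ with the following property. Let $\L$ be $r$-smooth, $0<\sigma\le n$ and $\alpha\in(0,1)$, and suppose that $\eps:=C\alpha^{-4}\eps_r\le1$. With probability at least $1-\alpha$, either $\htheta\in\partial K$ or VIF is $\eps$-accurate.
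\end{theorem}

The conclusion holds for all admissible deletions at once. In particular, it covers deletions chosen after seeing the trained model.

For the converse, call an attribution rule \emph{local} if its output is a measurable function of $\xi$, $\htheta$, the deletion, independent randomness, and the germs at $\htheta$ of all the functions $\L(\cdot,b)$. Such a rule may use every derivative of every deleted loss at $\htheta$, and it may know $n,m,d,r,\sigma$. VIF, a Newton step and higher-order influence expansions are local.

\begin{theorem}[Matching Lower Bounds]\label{thm:lower}
For each $d\ge1$ and $r\ge3$ there is $c=c(d,r)>0$ such that the following hold for $1\le m\le cn$. In both parts the loss is $r$-smooth and strictly convex, each single deletion has sensitivity at most $m$, and the minimizers involved are interior on the stated event.
\begin{enumerate}
\item[(a)] If $\sigma_*\le\sigma\le cn$, there is a loss for which, with probability at least $1/2$, we have $|v_b-\delta_b|\ge c\,\eps_r|\delta_b|>0$ for every single deletion $b$.
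\item[(b)] For every $\sigma>0$, every local rule and every object $i$, there is a loss for which the rule predicts $\delta_{\one_{-i}}$ with relative error at least $c$, with probability at least $\frac12\Pr(|\xi|\le c\sigma_*)$.
\end{enumerate}
\end{theorem}

Thus, for fixed $d$ and $r$, with $m=o(n)$ and $\sigma\le n$, VIF is uniformly consistent at interior minimizers \emph{if and only if} $\sigma/\sigma_*\to\infty$. When this condition fails, no local rule is uniformly consistent. For $m=O(1)$ and $r\ge4$, the noise can be chosen much smaller than $\sqrt n$.

\paragraph{Idea of the Proof.} Cover $K$ by patches of radius $h\approx(\sigma/n)^{1/(r-2)}$. On each patch, $F$ is a polynomial $p$ plus a remainder whose Hessian is smaller than $\sigma$. The inverse of $\nabla p$ is algebraic. Outside a thin set of tilts, the eigenvalues and eigenvectors of its Jacobian have small relative derivatives. Because this inverse is locally a gradient, it is then close to linear in relative error, whatever its condition number.

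Each patch contributes bad tilts of probability about $m/(\eps\sigma)$. A union bound over all $h^{-d}$ patches would put $d$ in the exponent. However, \eqref{eq:growth} makes $\htheta$ a Lipschitz function of $\xi$, so only boundedly many patches are in use on a cube of tilts of side about $\sigma h$. The bad fraction of that cube is about $m/(\eps\sigma h)$. This gives $\eps\approx m/(\sigma h)\approx\eps_r$.

\subsection{Approximation Quality in Special Cases}

\paragraph{Analytic Losses and Local Minimizers.} For $\tau\in(0,1)$, call the loss \emph{$\tau$-analytic} if $F$, up to an additive constant, extends holomorphically to the complex $\tau$-neighborhood of $K$ with $|F|\le n$ there. For such losses we can also drop global optimization.

\begin{theorem}[Polylogarithmic Noise]\label{thm:analytic}
There is $C=C(d,\tau)$ with the following property. Let $\L$ be $\tau$-analytic and $\alpha\in(0,1)$, and suppose that
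\[
\eps:=\frac{C(\log n)^C\,m}{\alpha^2\sigma}\le1.
\]
With probability at least $1-\alpha$, both of the following hold.
\begin{enumerate}
\item[(a)] For global training and retraining, either $\htheta\in\partial K$ or VIF is $\eps$-accurate.
\item[(b)] Let $\htheta$ be any local minimizer of $F(\theta)-\xi^\top\theta$ with $|\htheta|\le1-\tau$. For every deletion $b$ of sensitivity at most $m$, gradient flow on $\L(\theta,b)-\xi^\top\theta$ started at $\htheta$ converges to a strict local minimizer $\htheta_b$. VIF is $\eps$-accurate for these retrained parameters.
\end{enumerate}
\end{theorem}

Part (b) holds for all such local minimizers simultaneously, so it does not matter which one the training algorithm finds.

\paragraph{Growing Dimension.} Four derivatives are enough to go below $\sqrt n$ with an explicit, polynomial dependence on $d$.

\begin{theorem}[Every Dimension]\label{thm:dim}
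Let $\L$ be $4$-smooth, $0<\sigma\le n$ and $\alpha,\tau\in(0,1)$, and suppose that
\[
\eps:=\frac{50}{\tau}\,m\sqrt n\left(\frac{\sqrt d}{\alpha\sigma}\right)^{3/2}\le1.
\]
With probability at least $1-\alpha$, either the global minimizer has $|\htheta|>1-\tau$ or VIF is $\eps$-accurate.
\end{theorem}

So $\sigma\gg\sqrt d\,(nm^2)^{1/3}$ suffices. By Theorem~\ref{thm:lower}, the dependence on $n$, $m$ and $\sigma$ is optimal. For large $r$ there is no analogous result.

\begin{proposition}[Exponential Dependence on Dimension]\label{prop:exp}
There is an absolute constant $C$ such that, for $d\ge5$ and $n\ge2^{Cd}$, some quartic polynomial loss has the following properties. It is $\frac12$-analytic and $r$-smooth for every $r$, and single deletions have sensitivity at most $1$. Whenever $|\xi|\le2^{d-5}$, we have $|\htheta|\le\frac12$ and VIF has relative error at least $\frac12$ for every single deletion.
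\end{proposition}

Taking $\sigma=2^{d-7}/\sqrt d$ and $n=\lceil2^{Cd}\rceil$ shows that, for each sufficiently large $r$, the constant in Theorem~\ref{thm:upper} must grow exponentially in $d$. It also shows that no noise level polynomial in $d$ and $\log n$ can serve in Theorem~\ref{thm:analytic}.

\section{Examples}\label{sec:examples}

We return to the three families of \citet{deng}. Suppose that all scores $f(\cdot\,;\theta)$ extend holomorphically to a fixed complex neighborhood of $K$, with a bound that is uniform over inputs. This holds for a fixed network with bounded inputs and tanh, sigmoid, softplus or GELU activations. Weight decay with coefficient $O(n)$ may be added. All sums below run over the objects present.

\paragraph{Example 1: Cox's Partial Likelihood.} With features $X_j$ and observed times $Y_j$, the loss is the sum over events $j$ of $\log\sum_{l:Y_l\ge Y_j}e^{f(X_l;\theta)}-f(X_j;\theta)$.

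\paragraph{Example 2: Contrastive Losses.} For positive pairs $(X_j,X_j')$, InfoNCE is the sum over $j$ of $\log\sum_le^{f(X_j,X_l';\theta)}-f(X_j,X_j';\theta)$. For DeepWalk, start a simple random walk of fixed length at each node. The loss is the expected sum of $\log\sum_le^{f(u,l;\theta)}-f(u,w;\theta)$ over the anchor--context pairs $(u,w)$ of these walks. After a node is deleted, the walks run on the remaining graph.

\paragraph{Example 3: Listwise Learning-to-Rank.} There are $q$ queries, each with a top-$k$ list from $n\ge2k$ items, with $k$ fixed. Each list position contributes the negative log softmax probability of its item among the items not yet ranked. We multiply the total by $n/q$. A deleted item leaves all lists and all denominators.

\begin{proposition}[Sensitivity of the Examples]\label{prop:examples}
After division by a constant, each of these losses is $\tau$-analytic for some $\tau>0$ independent of $n$ and the data. Deleting object $i$ has sensitivity
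\begin{itemize}
\item $O(\log n)$ for Cox's partial likelihood;
\item $O(1)$ for InfoNCE;
\item $O(\deg(i)/\min_j\deg(j))$ for DeepWalk on an undirected graph of minimum degree at least $2$;
\item $O(1+nq_i/q)$ for listwise ranking, where $q_i$ lists contain item $i$.
\end{itemize}
\end{proposition}

Theorem~\ref{thm:analytic} therefore applies with polylogarithmic noise, provided in the last two cases that the degree ratio or $nq_i/q$ is polylogarithmic. The Cox result needs no independence, proportional hazards model, truncation time or non-singular information matrix.

\section{Conclusion}

In fixed dimension, a small shared random tilt makes VIF accurate at interior minimizers of every smooth loss with low sensitivity, whether or not the loss is convex or decomposable. The amount of noise required is determined by smoothness, and no local method has a lower threshold.

\paragraph{Limitation and Future Work.} The guarantees concern tilted training with exact optimization or gradient-flow retraining. They do not cover ReLU networks or stochastic gradient trajectories. Theorem~\ref{thm:dim} allows growing dimension, but it keeps $|\xi|$ below $\sqrt n$ only when $d=o(n^{1/6})$, and $\sigma$ below $\sqrt n$ only when $d=o(n^{1/3})$, for $m=O(1)$. In particular, we have no useful bound for models with a separate embedding for each node or item. The best exponent of $n$ attainable for very smooth losses with polynomial dependence on $d$ remains open. We have not optimized the dependence on $\alpha$.

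\appendix
\section{Omitted Derivations}\label{app}

When one deletion $b$ is fixed, we write $\Delta,\theta',\delta,v$ for $\Delta_b,\htheta_b,\delta_b,v_b$. The density of $\xi$ is $\gamma$, and $B(x,s)$ is the open ball with center $x$ and radius $s$.

\subsection{Proof of Proposition~\ref{prop:iid}}

The minimizer is $\bar x_b$, and the influence function of the mean is $x_i-\bar x_\one=-(n-1)\delta$. At $\htheta=\bar x_\one$ we have $F''=2n\bar y_\one^{\,6}$ and $\Delta'=n(4\delta^3+2\bar y_b^{\,6}\delta)$. Hence
\[
\frac{v}{n\delta}=\frac{2(n\delta)^2}{(\sqrt n\,\bar y_\one)^6}+\frac1n\left(\frac{\bar y_b}{\bar y_\one}\right)^6.
\]
By the central limit theorem this converges in distribution to $2x_i^2/Z^6$, where $Z\sim N(0,1/12)$ is independent of $x_i$. \qed

\subsection{Proof of Lemma~\ref{lem:growth}}

Consider the pairs $(\zeta,x)$ such that $x$ minimizes $F(\theta)-\frac\mu2|\theta|^2-\zeta^\top\theta$ on $K$. Let $G$ be the closed set of points $\xi=\zeta+\mu x$ obtained from these pairs. Adding $\frac\mu2|\theta-x|^2$ to the objective shows that \eqref{eq:growth} holds at this $\xi$, with $\htheta=x$.

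Any two such pairs satisfy $(\zeta_1-\zeta_2)^\top(x_1-x_2)\ge0$, so $|\zeta_1-\zeta_2|\le|\xi_1-\xi_2|$. Thus $\xi\mapsto\zeta$ is a well-defined $1$-Lipschitz map from $G$ onto $\R^d$. Since $|x|\le1$, we have $\gamma(\xi)\ge\gamma(\zeta)\exp(-\mu|\zeta|/\sigma^2-\mu^2/(2\sigma^2))$. A $1$-Lipschitz map does not increase volume, so by Jensen's inequality
\[
\Pr(\xi\in G)\ge\int\gamma(\zeta)\,e^{-\mu|\zeta|/\sigma^2-\mu^2/(2\sigma^2)}\,d\zeta\ge e^{-\sqrt d\mu/\sigma-\mu^2/(2\sigma^2)}\ge1-\frac{2\sqrt d\,\mu}\sigma.
\]
Finally, optimality of $\theta'$ gives
\begin{equation}\label{eq:compare}
F(\theta')-F(\htheta)-\xi^\top\delta\le\Delta(\theta')-\Delta(\htheta)\le m|\delta|.
\end{equation}
Together with \eqref{eq:growth}, this yields $|\delta|\le2m/\mu$. \qed

\subsection{The Inverse Gradient of a Polynomial}

Let $D\ge2$ be a degree bound. The letter $N$ denotes a quantity of the form $D^{C_d}$, where $C_d$ depends only on $d$ and may increase from line to line.

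Call a set \emph{tame} if it is defined by a first-order formula over the reals in which the numbers of variables and polynomials are bounded in terms of $d$, and the degrees are at most $N$. The coefficients are arbitrary. We use the following standard facts \citep[Chapters 5, 11 and 14]{bpr}.
\begin{itemize}
\item By quantifier elimination, a tame set is a Boolean combination of sign conditions on at most $N$ polynomials of degree at most $N$. Hence it meets every line in at most $N$ points and intervals. A tame planar set with empty interior lies in the zero set of a nonzero polynomial of degree at most $N$.
\item By cylindrical decomposition, a planar set with finite vertical fibers, defined by a bounded number of polynomials of degree $O(M)$, is a union of $M^{O(1)}$ points and continuous graphs over open intervals.
\item A semialgebraic set in $\R\times\R^k$ with finite fibers over $\R$ is a finite union of points and $C^1$ graphs over open intervals.
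\end{itemize}

Call a measurable set \emph{$w$-thin} if its intersection with every axis-parallel cube of side $s$ has volume at most $ws^{d-1}$, for all $s>0$. By Fubini's theorem, a measurable set is $w$-thin if it meets all lines in one coordinate direction in measure at most $w$. The parameter $w$ adds under unions. For the grid of cubes $W$ of side $s\le\sigma$, we will use the elementary bound
\begin{equation}\label{eq:gauss}
\sum_Ws^d\sup_W\gamma\le C_d.
\end{equation}

\begin{lemma}[Neighborhood of a Boundary]\label{lem:tube}
Let $S\subset\R^d$ be tame and $\rho>0$. The set $\partial_\rho S$ of points $\xi$ for which $\xi+[-\rho,\rho]^d$ meets both $S$ and its complement is $N\rho$-thin.
\end{lemma}

\begin{proof}
Let $S_0=S$ and $S_k=\{\xi:\xi+[-\rho,\rho]e_k\subset S_{k-1}\}$. These sets are tame. On a line parallel to $e_k$, every point of $S_{k-1}\setminus S_k$ is within $\rho$ of one of at most $N$ endpoints. Hence $S\cap\partial_\rho S=S\setminus S_d$ is $N\rho$-thin. Apply the same argument to the complement of $S$.
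\end{proof}

The next lemma is an analogue, for algebraic functions, of the classical weak-type bound on the logarithmic derivative of a polynomial \citep{loomis}.

\begin{lemma}[Logarithmic Derivatives]\label{lem:log}
Let $P(t,y)$ be a nonzero real polynomial of degree at most $M$, with $M\ge2$, and let $\rho>0$. Outside a set of $t$ of measure at most $M^{O(1)}\rho$, every $C^1$ function $y$ that is defined near $t$ and has its graph in $\{P=0\}$ satisfies $|y'(t)|\le|y(t)|/\rho$.
\end{lemma}

\begin{proof}
We may take $P$ squarefree. Then $P=P_y=0$ occurs over only finitely many $t$. Over the other values of $t$, a violation gives a point of
\[
\{P=0,\ P_y\ne0,\ \rho^2P_t^2>y^2P_y^2\}.
\]
This set consists of $M^{O(1)}$ points and graphs. On each graph $y$ is analytic and strictly monotone, so it vanishes at most once; we cut the graph there. It suffices to bound the length $T$ of a bounded interval on which $P(t,y(t))=0$, $y\neq0$ and $|(\log|y|)'|>1/\rho$.

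Write $P=\sum_ja_j(t)y^j$, omitting the coefficients that vanish identically. The $a_j$ have at most $M^2$ complex roots in total. Remove from the interval all points within $T/(4M^2)$ of the real part of a root. The remaining set $J$ has measure at least $T/2$. For $t,t'\in J$ and a root $w$, we have $|t-w|/|t'-w|\le1+4M^2$. So each $\log|a_j|$ varies by $O(M\log M)$ on $J$.

At each $t\in J$, the two largest terms of the vanishing sum $\sum_ja_jy^j$ are within a factor $M$ of each other in absolute value. Hence, for some $j\ne l$, the number $(j-l)\log|y|$ is within $\log M$ of $\log|a_l/a_j|$. The image of $J$ under $\log|y|$ is therefore covered by $O(M^2)$ intervals of length $O(M\log M)$. This map is monotone with slope at least $1/\rho$ in absolute value, so $T/(2\rho)=O(M^3\log M)$.
\end{proof}

Fix a polynomial $p$ of degree at most $D$, a center $z\in\R^d$ and a scale $\rho>0$. Near a point $\theta$ with invertible Hessian, $\nabla p$ has a local inverse. Its Jacobian at $\zeta=\nabla p(\theta)$ is $A=[\nabla^2p(\theta)]^{-1}$, and the derivative of this Jacobian with respect to $\zeta_k$ is $\partial_kA=-A\,\nabla^3p(\theta)[Ae_k]\,A$.

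Call $\zeta$ \emph{regular} if, at every solution $\theta\in\R^d$ of $\nabla p(\theta)=\zeta$, the Hessian is invertible and, for all $k$ and all $g\in\R^d$,
\begin{equation}\label{eq:regular}
|Ae_k|\le\frac{|\theta-z|}\rho,\qquad |g^\top(\partial_kA)g|\le\frac{3\sqrt d}\rho\,|g|\,|Ag|.
\end{equation}
The factor $|Ag|$, in place of $\|A\||g|$, is what will give a relative error bound.

\begin{lemma}[Most Tilts Are Regular]\label{lem:regular}
Outside an $N\rho$-thin set of $\xi$, every point of $\xi+[-\rho,\rho]^d$ is regular.
\end{lemma}

\begin{proof}
The regular set is tame. By Lemma~\ref{lem:tube}, it suffices to show that its complement is $N\rho$-thin. The critical values of $\nabla p$ have measure zero by Sard's theorem, so we need only consider solutions with invertible Hessian.

Fix $k$ and a line $\zeta_0+te_k$, and let
\[
\Gamma=\{(t,\theta):\nabla p(\theta)=\zeta_0+te_k,\ \det\nabla^2p(\theta)\ne0\}.
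\]
This is a smooth curve, locally parametrized by $t$. Its fibers over $t$ are discrete and semialgebraic, hence finite. At each point of $\Gamma$, choose the lexicographically smallest pair $(V,\Lambda)$ with $V$ orthogonal, $\Lambda$ diagonal and $A=V\Lambda V^\top$. This pair exists by compactness, and the choice has a tame graph. It is $C^1$ along $\Gamma$ except at finitely many points.

Let $y$ be any one of the scalars $\theta_j-z_j$, $\Lambda_{jj}$ or $V_{jl}$. The set of pairs $(t,y)$ arising from $\Gamma$ is tame with finite fibers, so it lies on an algebraic curve of degree at most $N$. By Lemma~\ref{lem:log}, outside a set of $t$ of measure $N\rho$, all these scalars satisfy $|\dot y|\le|y|/\rho$ on all branches, where the dot denotes $d/dt$.

Since $\dot\theta=Ae_k$, the first inequality in \eqref{eq:regular} follows. Moreover, $\|\dot V\|\le\sqrt d/\rho$ and $|\dot\Lambda V^\top g|\le|\Lambda V^\top g|/\rho=|Ag|/\rho$. Therefore
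\[
|g^\top\dot Ag|=\left|2(\dot V^\top g)^\top\Lambda V^\top g+(V^\top g)^\top\dot\Lambda V^\top g\right|\le\frac{2\sqrt d+1}\rho|g||Ag|.
\]
The semialgebraic set where \eqref{eq:regular} fails for this $k$ is thus $N\rho$-thin. Take the union over $k$.
\end{proof}

\subsection{From Polynomials to General Losses}

Set $\kappa=1/(100d)$. Throughout this subsection, $0<h\le1$ and $m\le\kappa\rho$. We assume that for every $z\in K$ there is a polynomial $p=p_z$ of degree at most $D$ whose remainder $R=F-p$ satisfies
\begin{equation}\label{eq:approx}
\|\nabla^jR\|\le\kappa\rho h^{1-j}\quad(j=1,2,3)\quad\text{on }Q_z:=K\cap\overline{B(z,2h)}.
\end{equation}
Put $a=2\sqrt d\,h/\rho$. By \eqref{eq:regular}, $\|A\|\le a$ at any $\theta\in Q_z$ for which $\nabla p(\theta)$ is regular.

\begin{lemma}[Accuracy on One Branch]\label{lem:branch}
Let $B$ be an open ball of regular points, and let $\Theta:B\to Q_z$ be continuous with $\nabla p(\Theta(\zeta))=\zeta$. Suppose that $\htheta,\theta'\in\Theta(B)$ satisfy $\nabla F(\htheta)=\xi$ and $\nabla F(\theta')=\xi+\nabla\Delta(\theta')$, for a deletion of sensitivity at most $m$. Then $\nabla^2F(\htheta)$ is invertible and
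\[
|v-\delta|\le54d\,(m/\rho)\,|\delta|.
\]
\end{lemma}

\begin{proof}
The map $\Theta$ agrees locally with a local inverse of $\nabla p$. So it is smooth, has Jacobian $A$, and is $a$-Lipschitz. Let $\zeta=\nabla p(\htheta)$ and
\[
g=\nabla p(\theta')-\zeta=\nabla\Delta(\theta')-\nabla R(\theta')+\nabla R(\htheta).
\]
Then $|\delta|\le a|g|$ and $|g|\le m+(\kappa\rho/h)|\delta|\le m+2\sqrt d\,\kappa|g|$. Thus $|g|\le2m$ and $|\delta|\le2am$.

Let $w(t)=A(\zeta+tg)g$, so that $\delta=\int_0^1w(t)\,dt$. Since $A=D\Theta$ is symmetric, $\partial_lA_{jk}$ is symmetric in all three indices. The $k$th coordinate of $\dot w$ is therefore $g^\top(\partial_kA)g$. By \eqref{eq:regular}, $|\dot w|\le\beta|w|$ with $\beta=6dm/\rho\le1/4$. Gr\"onwall's inequality gives $|w(t)-w(0)|\le2\beta|w(0)|$. Writing $A_0=A(\zeta)$, we obtain
\begin{equation}\label{eq:linear}
|\delta-A_0g|\le2\beta|A_0g|\le4\beta|\delta|.
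\end{equation}

Let $E=\nabla^2R(\htheta)$. By Taylor's theorem, $g=\nabla\Delta(\htheta)-E\delta+q$, where $|q|\le m|\delta|+\frac12\kappa\rho h^{-2}|\delta|^2$. Using $|\delta|\le2am$ and $h\le1$,
\[
|A_0q|\le(2\sqrt d+4d\kappa)(m/\rho)|\delta|\le3d\,(m/\rho)|\delta|.
\]
Finally, $A_0\nabla^2F(\htheta)=I+A_0E$ and $\|A_0E\|\le\frac12$. So the Hessian is invertible, and
\[
(I+A_0E)(\delta-v)=\delta-A_0g+A_0q.
\]
With \eqref{eq:linear}, this gives $|\delta-v|\le2(24d+3d)(m/\rho)|\delta|$.
\end{proof}

It remains to show that training and retraining land on the same branch.

\begin{proposition}[General Bound]\label{prop:master}
Under the assumptions of this subsection, let $\eps=54dm/\rho$.
\begin{enumerate}
\item[(a)] With probability at least $1-N\sqrt{\rho/(\sigma h)}$, either the global minimizer lies on $\partial K$ or VIF is $\eps$-accurate.
\item[(b)] With probability at least $1-Nh^{-d}\rho/\sigma$, the conclusion of Theorem~\ref{thm:analytic}(b) holds, with this $\eps$, at every local minimizer with $|\htheta|\le1-3h$.
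\end{enumerate}
\end{proposition}

\begin{proof}
Fix a maximal $h$-separated set of centers $z$ in $K$. There are at most $C_dh^{-d}$ centers, and every point of $K$ is within $h$ of one.

\emph{Part (a), Step 1: the exceptional event.} We may assume $\rho\le\sigma h$. Put $\mu=\sqrt{\sigma\rho/h}$, so that $\rho/h\le\mu\le\sigma$. Let $G$ be the set of tilts satisfying \eqref{eq:growth}. Adding the growth inequalities for $\xi_1,\xi_2\in G$ shows that
\begin{equation}\label{eq:lip}
|\htheta(\xi_1)-\htheta(\xi_2)|\le|\xi_1-\xi_2|/\mu.
\end{equation}

Let $U_z$ be the tame set of $\zeta$ for which $p_z(\theta)-\zeta^\top\theta$ has a unique minimizer on $Q_z$ and this minimizer is interior to $Q_z$. Let $\mathcal B_z$ be the union of $\partial_\rho U_z$ and the exceptional set of Lemma~\ref{lem:regular} for $(p_z,z,\rho)$. It is $N\rho$-thin. Call $\xi\in G$ \emph{bad} if $\xi\in\mathcal B_z$ for some center $z$ within $h$ of $\htheta(\xi)$.

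Partition the space of tilts into cubes $W$ of side $s=\mu h\le\sigma$. By \eqref{eq:lip}, the set $\htheta(G\cap W)$ has diameter at most $\sqrt d\,h$. So at most $C_d$ centers lie within $h$ of it, and the bad part of $W$ has volume at most $N\rho s^{d-1}$. By \eqref{eq:gauss} and Lemma~\ref{lem:growth},
\[
\Pr(\xi\notin G\text{ or $\xi$ is bad})\le\frac{2\sqrt d\,\mu}\sigma+\frac{N\rho}{\mu h}\le N\sqrt{\frac\rho{\sigma h}}.
\]

\emph{Step 2: the branch through $\htheta$.} Suppose that $\xi\in G$ is not bad and that $\htheta$ is interior to $K$. Then $\nabla F(\htheta)=\xi$ and $\nabla^2F(\htheta)\succeq\mu I$. Choose a center $z$ within $h$ of $\htheta$, and set $\zeta=\xi-\nabla R(\htheta)$. Since $\|\nabla^2R\|\le\kappa\rho/h<\mu$, inequality \eqref{eq:growth} shows that $\htheta$ is the unique minimizer of $p(\theta)-\zeta^\top\theta$ on $Q_z$. Thus $\zeta\in U_z$.

Since $|\zeta-\xi|\le\kappa\rho$ and $\xi\notin\mathcal B_z$, the whole ball $B=B(\xi,\rho)$ lies in $U_z$ and consists of regular points. Let $\Theta:B\to Q_z$ be the minimizer map. It is continuous by uniqueness and compactness, and it is a right inverse of $\nabla p$. It is $a$-Lipschitz, satisfies $\Theta(\zeta)=\htheta$, and is the gradient of the convex function $\phi(\eta)=\max_{\theta\in Q_z}\{\eta^\top\theta-p(\theta)\}$.

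\emph{Step 3: retraining stays on this branch.} Fix any deletion of sensitivity at most $m$. We have $|\delta|\le2m/\mu\le h$, so $\theta'\in Q_z$. Define
\[
\zeta'=\xi-\nabla R(\theta')+\nabla\Delta(\theta'),\qquad x=\theta'-\Theta(\zeta'),\qquad \omega=p(\theta')-\zeta'^\top\theta'+\phi(\zeta').
\]
Here $|\zeta'-\xi|\le2\kappa\rho$. Up to a constant, the retraining objective on $Q_z$ is $p(\theta)-\zeta'^\top\theta$ plus the difference between $R-\Delta$ and its tangent plane at $\theta'$. Comparing its values at $\theta'$ and $\Theta(\zeta')$ gives
\[
\omega\le\tfrac12(\kappa\rho/h+m)|x|^2\le(\kappa\rho/h)|x|^2.
\]
On the other hand, $u=x/(4a)$ satisfies $|u|\le\rho/2$, because $|x|\le4h$. So $\zeta'+u\in B$. The definition of $\phi$ and the Lipschitz bound on its gradient give
\[
\omega\ge u^\top\theta'-\phi(\zeta'+u)+\phi(\zeta')\ge u^\top x-\frac a2|u|^2\ge\frac{|x|^2}{5a}=\frac{\rho|x|^2}{10\sqrt d\,h}.
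\]
As $\kappa<1/(10\sqrt d)$, these inequalities force $x=0$. Hence $\theta'=\Theta(\zeta')$ and $\nabla F(\theta')=\xi+\nabla\Delta(\theta')$. Lemma~\ref{lem:branch} proves (a). The exceptional event did not depend on the deletion.

\emph{Part (b), Step 1: the branch.} Apply Lemma~\ref{lem:regular}, inequality \eqref{eq:gauss} with $s=\sigma$, and a union bound. With the stated probability, $B(\xi,\rho)$ consists of regular points for every center. Let $\htheta$ be a local minimizer as in the statement, and let $z$ be a center within $h$ of it. Then $Q_z=\overline{B(z,2h)}$. Put $\zeta=\nabla p(\htheta)$ and $B=B(\zeta,\rho/(2\sqrt d))$. Since $|\zeta-\xi|\le\kappa\rho$, we have $B\subset B(\xi,\rho)$.

For $\zeta+g\in B$, solve $\dot x=[\nabla^2p(x)]^{-1}g$ with $x(0)=\htheta$. Along the solution, $\nabla p(x(t))=\zeta+tg$. So for $t\le1$, inequality \eqref{eq:regular} gives $|\dot x|\le|x-z|/2$ and hence $|x-z|\le e^{1/2}h<2h$. The solution stays in the compact set of points of $Q_z$ whose gradient lies on the segment $[\zeta,\zeta+g]$, where the Hessian is invertible. It therefore exists up to time one. Setting $\Theta(\zeta+g)=x(1)$ defines a continuous right inverse $\Theta:B\to Q_z$ of $\nabla p$, with $\Theta(\zeta)=\htheta$.

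\emph{Step 2: gradient flow stays on this branch.} Let $J(\theta)=F(\theta)-\Delta(\theta)-\xi^\top\theta$, and let $x_t$ be its gradient flow from $\htheta$. On the open set $\Omega=\{x\in B(z,2h):\nabla p(x)\in B\}$, all eigenvalues of $\nabla^2p$ have modulus at least $1/a$, while $\|\nabla^2R\|+\|\nabla^2\Delta\|\le1/(2a)$. Since $\nabla^2F(\htheta)\succeq0$, it follows that $\nabla^2p(\htheta)\succeq I/a$ and $\nabla^2F(\htheta)\succ0$. By continuity, $\nabla^2J(x_t)\succeq I/(2a)$ for as long as the flow remains in $\Omega$.

During that time, $\frac d{dt}|\nabla J|^2=-2\nabla J^\top\nabla^2J\,\nabla J$ gives $|\nabla J(x_t)|\le me^{-t/(2a)}$. The path has length at most $2am\le h/2$, and
\[
|\nabla p(x_t)-\zeta|\le2m+2\kappa\rho\le4\kappa\rho<\rho/(2\sqrt d).
\]
So the flow remains in a compact subset of $\Omega$. It converges to a stationary point $\theta'$ of $J$ with positive definite Hessian. The set of times at which $x_t=\Theta(\nabla p(x_t))$ contains $0$ and is closed. It is also open, because $\nabla p$ is locally injective on $\Omega$. Hence it contains all times, and $\theta'\in\Theta(B)$. Lemma~\ref{lem:branch} proves (b).
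\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $p_z$ be the Taylor polynomial of $F$ at $z$, of degree $D=r-1$. Fix $N\ge1$ as in Proposition~\ref{prop:master}, and set
\[
h=\left(\frac{\kappa\alpha^2\sigma}{2^rN^2n}\right)^{\frac1{r-2}}\le1,\qquad \rho=\frac{\alpha^2\sigma h}{N^2}.
\]
Then $2^rnh^{r-1}=\kappa\rho$. On the convex set $Q_z$, Taylor's theorem gives $\|\nabla^jR\|\le n(2h)^{r-j}\le\kappa\rho h^{1-j}$ for $j=1,2,3$. This is \eqref{eq:approx}. For a suitable $C=C(d,r)$,
\[
\frac m{\kappa\rho}\le C\alpha^{-2-\frac2{r-2}}\,\frac m\sigma\left(\frac n\sigma\right)^{\frac1{r-2}}\le C\alpha^{-4}\eps_r=\eps\le1.
\]
Proposition~\ref{prop:master}(a) now applies. Its failure probability is $\alpha$, and its error bound is $54dm/\rho\le\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

In both parts we use
\[
F(\theta)=\frac\mu2|\theta|^2+f(\theta_1),\qquad \L(\theta,b)=F(\theta)-m\theta_1\sum_{i=1}^n(1-b_i).
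\]
Every single deletion has $\Delta=m\theta_1$. Put $G(t)=\mu t+f'(t)$. We will choose $f$ and $h\le1/20$ so that
\begin{equation}\label{eq:G}
|G(t)-\mu t|\le\mu h/2,\qquad \mu/2\le G'(t)\le3\mu/2,\qquad m\le4\mu h.
\end{equation}
The loss is then strictly convex. Its unconstrained minimizers satisfy $G(\htheta_1)=\xi_1$ and $G(\theta'_1)=\xi_1+m$, and their other coordinates equal $\xi_j/\mu$. Both have norm at most $3/4$ when $|\xi|\le\mu/2$. Only the first coordinates of $\delta$ and $v$ are nonzero, and we treat them as scalars.

\paragraph{Part (a).} Take
\[
\mu=16\sqrt d\,\sigma,\qquad h=(\mu/n)^{1/(r-2)},\qquad f(t)=-\tfrac12\mu h^2\cos(t/h).
\]
If $\sigma\le cn$ with $c$ small, then $\mu\le n/2$ and $2\pi\mu h/\sigma\le1/20$. The derivatives of $F$ of orders one and two are at most $3\mu/2$. Those of order $3\le j\le r$ are at most $\mu h^{2-j}\le n$. Since $\sigma\ge\sigma_*$,
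\[
\frac m{\mu h}=(16\sqrt d)^{-\frac{r-1}{r-2}}\eps_r\le\frac1{16}.
\]
So \eqref{eq:G} holds, and $2m/(3\mu)\le\delta\le2m/\mu\le h/8$.

Taylor's theorem gives $v-\delta=G''(t)\delta^2/(2G'(\htheta_1))$ for some $t\in[\htheta_1,\theta_1']$. If $|\sin(\htheta_1/h)|\ge\frac12$, then $|G''(t)|\ge\mu/(8h)$, and therefore
\[
\frac{|v-\delta|}\delta\ge\frac\delta{24h}\ge\frac m{36\mu h}\ge c\,\eps_r.
\]

The set of $\xi_1$ satisfying the sine condition has period $2\pi\mu h$. The fraction of a period that it occupies is
\[
\frac1{2\pi}\int_0^{2\pi}\left(1+\tfrac12\cos u\right)\mathbf 1\{|\sin u|\ge\tfrac12\}\,du=\frac23.
\]
The one-dimensional Gaussian density has total variation less than $1/\sigma$. So this set has probability at least $\frac23-2\pi\mu h/\sigma\ge\frac23-\frac1{20}$. Also $\Pr(|\xi|>\mu/2)\le\frac1{64}$ by Markov's inequality. Both conditions hold together with probability more than $\frac12$.

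\paragraph{Part (b).} Fix a $C^\infty$ function $\psi$, supported in $(-2,2)$, with $\psi'=1$ on $[-1,1]$. For signs $\omega_j\in\{\pm1\}$, take
\[
h=(C_rm/n)^{1/(r-1)},\qquad \mu=\frac m{4h},\qquad f(t)=c_1\mu h^2\sum_{j\in\mathbb Z}\omega_j\psi(t/h-j).
\]
A small absolute constant $c_1$ ensures \eqref{eq:G}. All derivatives of $F$ of orders one to $r$ are $O_r(mh^{1-r})$ on $K$, so they are at most $n$ when $C_r$ is large. The condition $m\le cn$ ensures $h\le1/20$. Note that $\mu$ is a constant multiple of $\sigma_*$.

Fix $\xi$ with $|\xi|\le\mu/2$, and choose an integer $j$ with $|jh-\xi_1/\mu-4h|\le h/2$. By \eqref{eq:G}, for every choice of signs,
\[
|\htheta_1-jh|\ge3h,\qquad|\theta_1'-jh|\le h,\qquad0<\delta\le5h.
\]
Flipping $\omega_j$ therefore leaves $\htheta$ and all the germs at $\htheta$ unchanged. It changes $G$ by $2c_1\mu h$ on $[jh-h,jh+h]$, so it moves $\theta_1'$ by at least $4c_1h/3$. For at least one of the two signs, the output of a local rule has error at least $2c_1h/3\ge c_1|\delta|/8$.

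Now draw the signs independently and uniformly. The rule has relative error at least $c_1/8$ with probability at least $\frac12\Pr(|\xi|\le\mu/2)$. Some fixed choice of signs gives at least this probability. \qed

\subsection{Proof of Theorem~\ref{thm:analytic}}

Take $h=\tau/8$, and let $p_z$ be the Taylor polynomial of degree $D$ at $z$. By Cauchy's estimate on complex lines through $z$, the remainder is at most $n2^{-D}$ on the complex ball of radius $\tau/2$ about $z$. A second application gives $\|\nabla^jR\|\le C_{d,\tau}n2^{-D}$ on $Q_z$ for $j\le3$. Choose $D=O_{d,\tau}(\log n)$ so that this bound is at most $\kappa$.

With $N$ as in Proposition~\ref{prop:master}, set $\rho=\alpha^2\sigma h^d/(4N^2)$. For $C=C(d,\tau)$ large enough, $m/(\kappa\rho)\le\eps\le1$. In particular $\rho\ge1$, so \eqref{eq:approx} holds. Each part of Proposition~\ref{prop:master} then has failure probability at most $\alpha/2$ and error at most $\eps$. \qed

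\subsection{Proof of Theorem~\ref{thm:dim}}

Apply Lemma~\ref{lem:growth} with $\mu=\alpha\sigma/(2\sqrt d)$, and suppose that \eqref{eq:growth} holds and $|\htheta|\le1-\tau$. Write $H=\nabla^2F(\htheta)\succeq\mu I$, $T=\nabla^3F(\htheta)$ and $|x|_H^2=x^\top Hx$. Set
\[
M=\frac{4\sqrt n}\tau,\qquad s=\frac{2m}\mu,\qquad q=\frac{Ms}{\sqrt\mu}=\frac{8m\sqrt n}{\tau\mu^{3/2}}.
\]
Then $2q\le\eps\le1$ and $ns^2/\mu\le q^2/16$. Since $\mu\le n$, we have $|\delta|\le s\le q\tau/4$, so $\theta'$ is interior.

We first bound the third derivative by the second, in the manner of \citet{glaeser}. For a unit vector $x$, put $t=\tau|x|_H/\sqrt n\le\tau$. Minimality of $\htheta$, tested at $\htheta\pm tx$, gives $|T[x,x,x]|\,t^3/6\le|x|_H^2t^2/2+nt^4/24$. By homogeneity,
\[
|T[x,x,x]|\le M|x|_H|x|^2\quad\text{for all }x.
\]
Write $T[y^3]=T[y,y,y]$. Apply this bound to the identity $6T[u,x,x]=T[(x+u)^3]-T[(x-u)^3]-2T[u^3]$ with $x,u$ unit vectors, using $|x+u|^2+|x-u|^2=4$. After rescaling,
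\begin{equation}\label{eq:third}
|T[u,x,x]|\le M\left(|u|_H|x|^2+|u|\,|x|_H|x|\right)\quad\text{for all }u,x.
\end{equation}

By \eqref{eq:compare} and Taylor's theorem, $\frac12|\delta|_H^2\le ms+\frac16M|\delta|_Hs^2+\frac1{24}ns^4$. With $y=|\delta|_H/(\sqrt\mu\,s)$, this implies $y^2/2\le1/2+qy/6+q^2/384$. Hence $|\delta|_H\le2\sqrt\mu\,s$.

Subtracting the two stationarity equations gives
\[
H(\delta-v)=-\tfrac12T[\cdot,\delta,\delta]+w,\qquad|w|\le\tfrac n6|\delta|^3+m|\delta|.
\]
For a unit vector $e$, take the inner product with $u=H^{-1}e$, which satisfies $|u|\le1/\mu$ and $|u|_H\le1/\sqrt\mu$. By \eqref{eq:third},
\[
|e^\top(\delta-v)|\le\left(\frac{3q}2+\frac{q^2}{96}+\frac q8\right)|\delta|\le2q|\delta|\le\eps|\delta|.
\]
Taking the supremum over $e$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:exp}}

Put $h=2^{-d}$, $\mu=1/(4h)$ and $a=h^2/d$. Write $\theta=(x,au)$ with $u\in\R^{d-1}$, and let $w_j=2^{-j-2}$. Define
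\[
P=(x-w^\top u)^2+\sum_{j=1}^{d-1}(u_j^2-1)^2,\qquad \L(\theta,b)=\frac\mu2x^2+\frac Ph-x\sum_i(1-b_i).
\]
As a polynomial in $\theta$, $F$ is quartic with coefficients $2^{O(d)}$. This gives the smoothness and analyticity bounds. Single deletions have $\Delta=x$.

At the zeros of $P$, the coordinate $x$ takes values in a grid that comes within $h/2$ of every point of $[-\frac14,\frac14]$. Suppose that $|\xi|\le\mu/8=2^{d-5}$. Let $t=\xi_1/\mu$ for training, and $t=(\xi_1+1)/\mu$ for retraining. In both cases $|t|\le\frac14$. Compare a minimizer with the zero of $P$ whose $x$-coordinate is nearest to $t$. Using $|u_j|\le2+(u_j^2-1)^2$, we get
\[
\frac\mu2(x-t)^2+\frac Ph\le\frac{\mu h^2}8+a|\xi|(3d+P)\le\frac{\mu h^2}2+\frac P{2h}.
\]
Thus $|x-t|\le h$ and $P\le h^2/4$. Both minimizers lie in the ball of radius $\frac12$, and $|\delta|\ge1/\mu-2h=2h$.

At $\htheta$ every $u_j^2\ge\frac23$, so the second derivative of $(u_j^2-1)^2$ is at least $4$. In a direction $(\dot x,a\dot u)$, the Hessian form of $P$ is therefore at least
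\[
2(\dot x-w^\top\dot u)^2+4|\dot u|^2\ge\dot x^2+a^2|\dot u|^2.
\]
Hence $\nabla^2F(\htheta)\succeq I/h$, and $|v|\le h\le|\delta|/2$. \qed

\subsection{Proof of Proposition~\ref{prop:examples}}

The scores are real on $K$. By Cauchy's estimate, we can shrink the complex neighborhood so that $|\operatorname{Im}f|\le\pi/4$ on it. Then $\operatorname{Re}e^f\ge c$ and $|e^f|\le C$. For scores $f_l$ indexed by a nonempty set $S$, the function $\Lambda_S=\log(|S|^{-1}\sum_{l\in S}e^{f_l})$ is therefore holomorphic, with
\[
|\Lambda_S|\le C,\qquad|\Lambda_S-\Lambda_{S\setminus\{i\}}|\le C/|S|\quad(|S|\ge2).
\]
Replacing each log-sum by $\Lambda_S$ changes the losses only by terms independent of $\theta$. After this replacement, $|F|\le Cn$ in every example. By Cauchy's estimate, it remains to bound $|\Delta|$ on the complex neighborhood.

For Cox's partial likelihood, the term of object $i$ is $O(1)$. The term of any other object $j$ changes by $O(1/|S_j|)$, where $S_j=\{l:Y_l\ge Y_j\}$. The $k$th largest time has an at-risk set of size at least $k$, so $\sum_j1/|S_j|\le1+\log n$.

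For InfoNCE, one term of size $O(1)$ disappears, and each of the other $n-1$ terms changes by $O(1/n)$.

For DeepWalk, the walk started at $i$ and the changes in the denominators together contribute $O(1)$. Couple each remaining walk with its counterpart in the reduced graph so that they agree until the original walk first steps to $i$. If $\Pi$ is the transition matrix of the original graph, reversibility gives
\[
\sum_j\Pi^t(j,i)=\sum_j\frac{\deg(i)}{\deg(j)}\Pi^t(i,j)\le\frac{\deg(i)}{\min_j\deg(j)}.
\]
Summing over the fixed number of steps bounds the expected number of walks that differ. Each contributes $O(1)$.

For listwise ranking, $q_i$ terms of size $O(1)$ disappear, and each of at most $qk$ other terms changes by $O(1/n)$. Multiplying by $n/q$ gives the stated bound. \qed

\end{document}
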